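# ON THE SPEED OF ACTIVITY ITERATION UNDER BOUNDED ELASTICITY OF SUBSTITUTION

Claude

*Autonomous unpublished manuscript*

This paper asks how many rounds of communication a center needs in order to find a nearly least cost technology in Weitzman's production system. Cost functions are assumed differentiable, with elasticity of substitution at most $\sigma$. There are no free goods, optimal prices are positive, and a productive technology is known at the outset. The worst case of activity iteration is found exactly: if no commodity costs more than $Y$ times its optimal price, one round replaces $Y$ by $Y/(1+\int_1^Y z^{-\sigma}dz)$. Neither the size of the system nor its Leontief inverse enters. It is then shown that, in the worst case over systems of all sizes, no deterministic procedure sending each department a bounded number of price vectors per round is more than twice as fast. If the center also knows dual feasible prices certifying the initial cost ratio, then for large $\sigma$ and large initial ratios it can gain a factor of order $\log\sigma$, and no more.

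## 1. The Model and the Question

The setting is the production system of Weitzman [16], with the smooth production sets mentioned in his last section. There are $n$ commodities, each obtained by one department under constant returns and without joint production. Money is counted as commodity $0$. A "price vector" is a positive row vector $q=(q_0,\dots,q_n)$ with $q_0=1$. The component $q_0$ is omitted in matrix equations. Vector inequalities hold component by component, and logarithms are natural unless a base is shown.

Department $i$ has a unit cost function $F_i$ on the positive orthant. It is positive, non-decreasing, concave, differentiable and homogeneous of degree one. The department's "activities" are the input vectors $a\geq0$ such that $q\cdot a\geq F_i(q)$ for all $q$. Its unique cheapest activity at $q$ is $\nabla F_i(q)$, which has cost shares

$$s_{ij}(q)=\frac{q_j}{F_i(q)}\frac{\partial F_i(q)}{\partial q_j},\qquad \sum_{j=0}^n s_{ij}(q)=1 .$$

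A "technology" consists of one activity for each department. It is summarized by a row $c$ of money inputs and an $n$ by $n$ matrix $P$ whose columns are the other inputs. It is "productive" if $P^k\to0$, and its price vector is then $\pi=c(I-P)^{-1}$. The technology "chosen at $q$" consists of the cheapest activities at $q$.

Fix $\sigma>0$, and define two increasing functions on $(0,\infty)$:

$$\psi(y)=\int_1^y z^{-\sigma}dz,\qquad \phi(y)=-\psi(1/y)=y^{\sigma-1}\psi(y). \tag{1}$$

Given weights $w_j\geq 0$ summing to one, $\psi^{-1}(\sum w_j\psi(x_j))$ is the power mean of order $1-\sigma$. This is the cost function with constant elasticity of substitution (CES) $\sigma$.

Three assumptions are maintained throughout.

**(A1) No free goods.** In the technology chosen at any price vector, every commodity requires money, directly or indirectly.

**(A2) Positive optimal prices.** Some price vector $\pi^*$ solves the extremal equations $\pi_i^*=F_i(\pi^*)$, $i=1,\dots,n$.

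**(A3) Elasticity at most $\sigma$.** For every $i$ and all positive $p,q$,

$$\psi\big(F_i(p)/F_i(q)\big)\ \geq\ \sum_{j=0}^n s_{ij}(q)\,\psi(p_j/q_j). \tag{2}$$

Condition (2) says that, when prices change, a department saves no more by substitution than a CES department of elasticity $\sigma$ with the same initial shares. It holds for every nested CES function whose elasticities are at most $\sigma$. These may differ between nests and between departments. For twice continuously differentiable functions of two inputs, (2) is just the usual bound on the elasticity of substitution. Both facts are proved in Appendix 1.

In a round of "activity iteration" the center announces the price vector of the current technology, and the technology chosen at those prices replaces it.[^1] Weitzman notes that with smooth production sets this process may not terminate. He also expects the choice of the cheapest activity to be quickest in most cases [16, footnote 15]. Two questions arise. How many rounds does activity iteration need? Could a center which is free to announce any prices whatever do much better?

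[^1]: This is the version of Weitzman's method in which every department takes its cheapest activity. As he observes, it corresponds to Howard's policy iteration [9], and Malinvaud [11] studied a variant. It is also Newton's method for the extremal equations; see Puterman and Brumelle [14]. With finitely many activities, where elasticities may be infinite, policy iteration can require exponentially many rounds [6], [8].

## 2. Ceilings, Floors and the Gap

We use one result of Weitzman [16, Lemma 2 and Appendix 1].

**(W)** *If a technology has no free goods and $v\geq c+vP$ for some $v\geq0$, then it is productive and its price vector is at most $v$.*

In the other direction, if a technology is productive and $v\leq c+vP$, repeated substitution shows that its price vector is at least $v$.

Hence the technology chosen at $\pi^*$ is productive with prices $\pi^*$, and every productive technology has prices $\pi\geq\pi^*$. We call

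$$\max_i\ \pi_i/\pi_i^*$$

the "gap" of the technology. It is the largest ratio of actual to least cost over all final demands.

A price vector $q$ is a "ceiling" if $F_i(q)\leq q_i$ for all $i\geq1$. It is a "floor" if $F_i(q)\geq q_i$ for all $i\geq 1$. The prices of a productive technology form a ceiling. The floors are the positive feasible solutions of the dual problem, at which no department can make a profit.

Every ceiling $q$ is at least $\pi^*$, by (W) applied to the technology chosen at $q$. Every floor is at most $\pi^*$, because it satisfies $q\leq c+qP$ for the technology chosen at $\pi^*$.

## 3. The Speed of Activity Iteration

Wherever $1+\psi(Y)>0$, define

$$N(Y)=\frac{Y}{1+\psi(Y)}. \tag{3}$$

Then $N(1)=1$ and $N'=\sigma\psi/(1+\psi)^2$. Thus $N$ increases on $[1,\infty)$, and $1<N(Y)<Y$ for $Y>1$. Its $t$-fold iterate is written $N^t$.

**Lemma 1:** Let $y_j=q_j/\pi_j^*$ for $j=0,\dots,n$. Suppose that either

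(a) $q$ is a ceiling and $Y=\max_j y_j$, or

(b) $q$ is a floor, $Y=\min_j y_j$, and $1+\psi(Y)>0$.

Then the technology chosen at $q$ is productive and has gap at most $N(Y)$.[^2]

*Proof:* Put

$$C=1+\sigma\phi(Y)=Y^{\sigma-1}(1+\psi(Y))>0,\qquad h(y)=y\,\big(1-\phi(y)/C\big).$$

Then

$$h(1)=1,\qquad h(Y)=N(Y),\qquad h'(y)=\sigma\big(\phi(Y)-\phi(y)\big)/C .$$

So $h$ increases up to $Y$ and decreases thereafter. Define $v_j=\pi_j^*h(y_j)=q_j(1-\phi(y_j)/C)$. Each $y_j$ lies between $1$ and $Y$, so $\pi^*\leq v\leq N(Y)\pi^*$. Also $v_0=1$.

Fix a department $i$ and let $r=F_i(q)/q_i$. Since $F_i(\pi^*)/F_i(q)=1/(ry_i)$, condition (2) with $p=\pi^*$ reads

$$\phi(ry_i)\leq\sum_j s_{ij}(q)\phi(y_j).$$

The cost of the chosen activity at the prices $v$ is therefore

$$v\cdot\nabla F_i(q)=rq_i\Big(1-\frac1C\sum_j s_{ij}(q)\phi(y_j)\Big)\leq \pi_i^*\,h(ry_i).$$

In case (a), $ry_i\leq y_i\leq Y$. In case (b), $ry_i\geq y_i\geq Y$. In both cases $h(ry_i)\leq h(y_i)$. Hence $c+vP\leq v$, and (W) finishes the proof.

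**Theorem 1:** Assume (A1)–(A3), and let activity iteration start from a productive technology with gap at most $R$.

(a) After $t$ rounds the gap is at most $N^t(R)$.

(b) For every $\sigma$, $R$ and $t$, this bound is the least possible, even among systems with one department.

(c) If in some round no price falls by a factor greater than $1+\delta$, then the gap $Y$ at the start of that round satisfied $\psi(Y)\leq\delta$.

*Proof:* Part (a) follows from Lemma 1(a) and the monotonicity of $N$. For (c), take a commodity attaining the gap $Y$. By Lemma 1(a), its price falls by a factor of at least $Y/N(Y)=1+\psi(Y)$.

For (b), let $n=1$ and $0<\lambda<1$, and define $F$ by

$$\psi(F(q))=\lambda\psi(q_0)+(1-\lambda)\psi(q_1). \tag{4}$$

The optimal price is $1$ and the optimal activity is $(\lambda,1-\lambda)$. Start from the activity $(\lambda R,1-\lambda)$, whose price is $R$.

At the price $x$, write $F=F(1,x)$. The cheapest activity uses $\lambda F^\sigma$ units of money and $(F-\lambda F^\sigma)/x$ units of the commodity. Its price is

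$$x'=\frac{x}{1+(x-F)/(\lambda F^\sigma)}.$$

Since $\psi(x)-\psi(F)=\lambda\psi(x)$, we have $(x-F)/(\lambda F^\sigma)\to\psi(x)$ as $\lambda\to0$, uniformly on $[1,R]$. Thus $x'\to N(x)$ uniformly, and the gap after $t$ rounds tends to $N^t(R)$. This proves (b).

Consider, for example, any system satisfying our assumptions with $\sigma=1$, whose costs are initially up to ten times too high. The gaps after the first five rounds are at most

$$3.03,\quad 1.44,\quad 1.055,\quad 1.0014,\quad 1.000001 .$$

This is so however numerous the departments and however roundabout their methods.[^3] Part (c) lets a center which knows $\sigma$ decide when to stop from observed prices alone.

For $\sigma>1$ put $\alpha=\log\dfrac{\sigma}{\sigma-1}$.

**Corollary 1:** Fix $\sigma$, and let $R\geq3$ and $0<\varepsilon\leq1/3$. The worst-case number of rounds which activity iteration needs to bring the gap from $R$ to $1+\varepsilon$ is

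$$t_0(R)+\log_2\log(1/\varepsilon)+O(1),$$

where

$$t_0(R)=\begin{cases}\log\log R\,/\log(1/\sigma)&\text{if }\sigma<1,\\ (1+o(1))\log R\,/\log\log R&\text{if }\sigma=1,\\ (\log R)/\alpha&\text{if }\sigma>1.\end{cases}$$

The bound on the $O(1)$ term depends only on $\sigma$, and $o(1)$ refers to $R\to\infty$.

*Proof:* The iterates of $N$ cross any compact subinterval of $(1,\infty)$ in a bounded number of steps. Near $1$ we have $N(Y)-1\sim\sigma(Y-1)^2/2$, which accounts for the term in $\varepsilon$. For large $Y$, the value of $\log N(Y)$ in the three cases is

$$\sigma\log Y+O(1),\qquad \log Y-\log(1+\log Y),\qquad \log Y-\alpha+O(Y^{1-\sigma}).$$

In the last case the iterates fall geometrically, so the error terms have a bounded sum. Counting steps gives $t_0(R)$.

[^2]: Comparing Newton's method with a scalar iteration goes back to Kantorovich. The device of bounding a Newton step by a test vector, instead of by the norm of an inverse, is used for monotone polynomial systems by Esparza, Kiefer and Luttenberger [4] and by Etessami, Stewart and Yannakakis [5]. They use multiples of a fixed "cone vector". Here the test vector is a nonlinear function of the current price ratios.

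[^3]: The nearest rates known to me concern a neighboring model, the regularized Markov decision problem. Cen et al. [2] prove local quadratic convergence of policy iteration under entropy regularization. Li et al. [10] obtain a region of quadratic convergence independent of the dimension, but with radius proportional to $(1-\gamma)/\gamma$, where $\gamma$ is the discount factor. The counterpart of $1/(1-\gamma)$ here is the size of $(I-P)^{-1}$, which is absent from Theorem 1. Elasticity bounds have also been used to estimate the speed of tâtonnement [3], [7].

## 4. A Limit on All Deterministic Price-Guided Procedures

A "procedure" is any deterministic rule of the following kind. The center knows $\sigma$, a productive technology, and a bound $R>1$ on its gap. In each round it sends each department at most $m$ price vectors and is told the cheapest activity at each. The number $m$ is arbitrary but does not depend on the system. Different departments may receive different prices, and the center has unlimited memory and computing power. After $T\geq 1$ rounds it must name a productive technology of the system.

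The "guarantee" of a procedure is the supremum of its final gap over all systems satisfying (A1)–(A3) and all initial technologies with gap at most $R$. Activity iteration has $m=1$ and guarantee $N^T(R)$.

The example (4) is no obstacle to such a center, which could simply use bisection. In large systems matters are different.

**Theorem 2:** For all $\sigma>0$, $R>1$, $T$ and $m$, every procedure with $T$ rounds has guarantee at least $N^{2T}(R)$.

Thus whatever a procedure can guarantee in $T$ rounds, activity iteration guarantees in $2T$.

The proof builds two systems which give the center identical replies but have very different optimal prices.[^4] We first describe a way for a department to conceal its opportunities for substitution.

Consider a department which uses money and the products of $d$ "suppliers". Fix $r>0$ and $0\leq w_0<1$. Divide the interval $H_0=[0,1-w_0)$ into $d$ equal intervals $I_j$, one for each supplier. A price vector $q$ defines a step function equal to $q_j$ on $I_j$. For a finite union of intervals $G\subseteq H_0$, let $|G|$ be its length and $\bar q(G)$ the average of this function over $G$. A finite partition $\mathcal G$ of $H_0$ into such sets defines the cost function

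$$F_{\mathcal G}(q)=r\,\psi^{-1}\Big(w_0\psi(q_0)+\sum_{G\in\mathcal G}|G|\,\psi(\bar q(G))\Big). \tag{5}$$

Proportions are fixed within each cell, and the elasticity between cells is $\sigma$. By Appendix 1, $F_{\mathcal G}$ satisfies (2).

**Lemma 2:** Let $H$ be a cell of $\mathcal G$, let $0<w<|H|$, and let $k$ price vectors be given. A set $G$ of length $w$ can be cut from $H$ so that

(a) the cheapest activity at each given price vector is unchanged when the cell $H$ is replaced by $G$ and $H\setminus G$;

(b) the cut divides at most $k+1$ of the sets $I_j\cap H$.

*Proof:* Let $\theta_j\in[0,1]$ be the fraction of $I_j\cap H$ placed in $G$. Impose the equations

$$\sum_j\theta_j|I_j\cap H|=w,\qquad \sum_j\theta_j|I_j\cap H|\,q_j=w\,\bar q(H)\quad\text{for each given }q .$$

They are solved by $\theta_j=w/|H|$. An extreme solution has at most $k+1$ fractional components, which gives (b).

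For each given $q$ we have $\bar q(G)=\bar q(H\setminus G)=\bar q(H)$, so the value $F$ of (5) is unchanged. The money input is $rw_0(F/r)^\sigma$, and the input from supplier $j$ is

$$r\sum_{G'}|I_j\cap G'|\,\Big(\frac{F}{r\,\bar q(G')}\Big)^\sigma,$$

summed over the cells $G'$. These are unchanged as well, which gives (a).

The lengths of the successive cuts come from the next lemma, proved in Appendix 2.

**Lemma 3:** Let $Y_0=1$ and $Y_t=N^{2t-2}(R)$ for $t=1,\dots,T+1$. There are positive numbers $e_0,\dots,e_T$ such that, with $\rho=\sum_{s=0}^Te_s\psi(Y_s)$,

$$\sum_{s=0}^{t-1}e_s\,\psi(Y_s/Y_{t+1})+e_t\,(Y_t/Y_{t+1}-1)=\rho,\qquad t=1,\dots,T. \tag{6}$$

*Proof of Theorem 2:* For a small $\lambda>0$, put

$$w_s=\lambda e_s,\qquad W_t=w_0+\dots+w_t,\qquad r=1-\lambda\rho .$$

*The initial technology.* The departments are the nodes of a complete $d$-ary tree of height $D$. The suppliers of a node are its children. Each leaf purchases its commodity at price $R$ and has no cheaper activity. Every other node initially uses $w_0R$ units of money and $(1-w_0)/d$ units from each supplier. All initial prices are then $R$.

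This initial activity is available under every function (5), since $r<1<R$ and a power mean of order $1-\sigma$ is at most the arithmetic mean.

*The replies.* At first all nodes are "open". At the start of round $t$, each open internal node has its own partition

$$\mathcal G_{t-1}=\{G_1,\dots,G_{t-1},H_{t-1}\},\qquad\text{where }\mathcal G_0=\{H_0\}.$$

Once the center has issued its prices for round $t$, go through the open internal nodes from the root downward. At each node which is still open, do two things.

1. Cut a set $G_t$ of length $w_t$ from $H_{t-1}$, leaving $H_t$. Use Lemma 2 with all price vectors sent to this node in rounds $1,\dots,t$.
2. "Close" every open child whose interval meets $G_t$, together with all its open descendants. These nodes receive "type $t$".

An internal node of type $1$ is assigned the linear cost function of its initial activity. An internal node of type $t\geq2$ is assigned $F_{\mathcal G_{t-2}}$, formed from its own partition; its last cut is thus discarded. Leaves and closed nodes reply according to their cost functions. Internal nodes which remain open reply in round $t$ according to $F_{\mathcal G_{t-1}}$. The root stays open throughout.

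After round $T$, complete the system in two ways.

- In $E^+$, all open nodes receive type $T+1$, and the internal ones are assigned $F_{\mathcal G_{T-1}}$.
- In $E^-$, all open nodes receive type $L$, and the internal ones are assigned $F_{\mathcal G_T}$.

By Lemma 2(a), a reply given by an open node in round $s$ is correct for each of its functions $F_{\mathcal G_k}$ with $k\geq s-1$. A node of type $t$ replied as an open node only in rounds $s\leq t-1$, and a node of type $L$ only in rounds $s\leq T$. Every reply is therefore correct in both systems. Both satisfy (A3). They satisfy (A1) and (A2) because they are acyclic and the leaves use money.

*The optimal prices.* Consider an internal node of type $t+1$, where $1\leq t\leq T$. By Lemma 2(b), all but at most $T(Tm+1)$ of its children have their intervals inside a single cell of $\mathcal G_t$. Such a child has type $s$ if the cell is $G_s$, and type $t+1$ if it is $H_t$. The same holds at a node of type $L$, with partition $\mathcal G_T$ and with children of type $L$ in $H_T$. Nodes of type $1$ have only descendants of type $1$, so their optimal price is $R$.

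This leads to a map $\Phi$ on positive vectors $x=(x_2,\dots,x_{T+1},x_L)$. With $x_0=1$ and $x_1=R$, set

$$\Phi_{t+1}(x)=r\,\psi^{-1}\Big[\sum_{s=0}^{t-1}w_s\psi(x_s)+(1-W_{t-1})\,\psi\Big(x_{t+1}+\frac{w_t(x_t-x_{t+1})}{1-W_{t-1}}\Big)\Big],$$

$$\Phi_L(x)=r\,\psi^{-1}\Big[\sum_{s=0}^{T}w_s\psi(x_s)+(1-W_T)\,\psi(x_L)\Big].$$

Let $x(0)=(R,\dots,R)$ and $x(k+1)=\Phi(x(k))$.

All optimal prices in $E^\pm$ lie in $[r^D,R]$. At any node, the exceptional children occupy a total length of at most $T(Tm+1)/d$, while the lengths of the cells do not depend on $d$. Let $d\to\infty$ with $\lambda$ and $D$ fixed. By induction on $k$, the optimal price of a node of height $k$ and type $j\neq1$ tends to $x_j(k)$. The convergence is uniform over the nodes and over the prices issued by the center.

It remains to locate $x(k)$. The functions $(\Phi_j(x)/x_j-1)/\lambda$ extend smoothly to $\lambda=0$, where they equal

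$$-\rho+\sum_{s=0}^{t-1}e_s\psi(x_s/x_{t+1})+e_t(x_t/x_{t+1}-1)\qquad\text{for }j=t+1,$$

$$-\rho+\sum_{s=0}^Te_s\psi(x_s/x_L)\qquad\text{for }j=L .$$

By Lemma 3 these vanish at $(Y_2,\dots,Y_{T+1},1)$. Their Jacobian is triangular with negative diagonal. By the implicit function theorem, $\Phi$ has a fixed point $\hat x$ which tends to $(Y_2,\dots,Y_{T+1},1)$ as $\lambda\to0$.

This is the only positive fixed point. Indeed $\Phi_j$ involves only $x_j$ and earlier components, and by homogeneity $\Phi_j(x)/x_j$ is strictly decreasing in $x_j$. For small $\lambda$ we have $\hat x\leq x(0)$ and $x(1)\leq x(0)$. Since $\Phi$ is monotone and continuous, $x(k)$ decreases to $\hat x$.

*The conclusion.* Given a small $\delta>0$, take $\lambda$ small, then $D$ large, then $d$ large. All optimal prices in both systems are then at least $1-\delta$. The optimal price of the root is at least $Y_{T+1}-\delta$ in $E^+$, and at most $1+\delta$ in $E^-$.

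The center names the same technology in both systems. Being a productive technology of $E^+$, it gives the root a price of at least $Y_{T+1}-\delta$. Its gap in $E^-$ is therefore at least

$$\big(N^{2T}(R)-\delta\big)/(1+\delta).$$

The initial gaps in this construction are at most $R/(1-\delta)$. To keep them within the bound $R$ known to the center, carry out the construction with any $R'\in(1,R)$ in place of $R$, and with $\delta\leq1-R'/R$. Letting $\delta\to0$ and then $R'\to R$ completes the proof.

The economic content of the construction is simple. A department reveals that it can substitute between two groups of suppliers only when the groups are priced differently on average. The center cannot be sure of pricing them differently until the suppliers have revealed their own opportunities.

[^4]: Fixing the problem only as questions are asked is the "resisting oracle" method of Nemirovski and Yudin [13]. Hidden groups which are uncovered one per round appear in the lower bounds of Balkanski and Singer [1] for submodular maximization. Lemma 2(b) is the familiar property of basic solutions in linear programming.

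## 5. The Value of a Price Floor

Suppose now that the center is also given a floor $f$ with $\pi^0\leq Rf$, where $\pi^0$ is the initial price vector. Such a floor certifies that the initial gap is at most $R$. For large $\sigma$ it turns out to be worth much more than the bound it certifies.

For $\sigma>1$ put $\beta=\dfrac{\log\sigma}{\sigma-1}$. For any $\sigma>0$ and $Y>1$ put[^5]

$$K(Y)=\max_{0\leq\eta\leq1}\ \frac{\eta+(1-\eta)Y}{\psi^{-1}\big((1-\eta)\psi(Y)\big)}. \tag{7}$$

We have $1<K(Y)\leq Y$, and the maximum is attained at an interior $\eta$.

**Theorem 3:** Assume (A1)–(A3), and let the center be given a floor $f$ with $\pi^0\leq Rf$.

(a) Let $\sigma>1$, $R\geq3$ and $0<\varepsilon\leq1/3$. There is a procedure with $m=1$ which reaches a gap of at most $1+\varepsilon$ in
$$(\log R)/\beta+\log_2\log(1/\varepsilon)+O(1)$$
rounds, where the constant depends only on $\sigma$.

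(b) For all $\sigma>0$, $R>1$, $T$ and $m$, every procedure with $T$ rounds has guarantee at least $K^T(R)$.

*Proof:* For (a), let $\tau=\sigma-1$. Define a "mirror system" by

$$\tilde F_i(x)=F_i(x^{-1/\tau})^{-\tau},$$

with powers taken component by component. Each $\tilde F_i$ is positive, differentiable, non-decreasing and homogeneous of degree one. Its shares at $x'$ equal the shares $s_{ij}$ of $F_i$ at $q=(x')^{-1/\tau}$. Condition (2) and the concavity of $F_i$ become, respectively,

$$\frac{\tilde F_i(x)}{\tilde F_i(x')}\leq\sum_js_{ij}\frac{x_j}{x'_j},\qquad \Big(\frac{\tilde F_i(x)}{\tilde F_i(x')}\Big)^{-1/\tau}\leq\sum_js_{ij}\Big(\frac{x_j}{x'_j}\Big)^{-1/\tau}.$$

The first says that $\tilde F_i$ is concave. The second is condition (2) with $\tilde\sigma=\sigma/(\sigma-1)$. The mirror system inherits (A1), and its optimal prices are $(\pi^*)^{-\tau}$. Its ceilings correspond to the floors of the real system.

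The center can compute $\nabla\tilde F_i(x')$ from the department's reply to $q$. It can therefore run activity iteration in the mirror system. It starts from the ceiling $f^{-\tau}$, which exceeds the mirror optimum by a factor of at most $R^\tau$.

Now $\tilde\sigma/(\tilde\sigma-1)=\sigma$, and $\log(R^\tau)/\log\sigma=(\log R)/\beta$. By Lemma 1(a) and the count in Corollary 1, the stated number of rounds yields a real floor $q$ with

$$Y=\min_jq_j/\pi_j^*\geq1-\min(\varepsilon,\varepsilon_0),$$

where $\varepsilon_0>0$ is any constant depending only on $\sigma$. Since $N(1)=1$ and $N'(1)=0$, we may choose $\varepsilon_0$ so that $1+\psi(Y)>0$ and $N(Y)-1\leq1-Y$ on $[1-\varepsilon_0,1]$. One further round at $q$ gives the required technology, by Lemma 1(b).

For (b), take a complete $d$-ary tree of height $T$, and use (5) with $r=1$ and $w_0=0$. Initially the leaves purchase at price $R$, and every other node uses $1/d$ units from each supplier. The floor is $f=(1,\dots,1)$.

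Every node will be declared "cheap" or "dear". A cheap leaf can purchase at price $1$, and a dear leaf only at $R$. Every internal node is cut once. If cheap, it is assigned the function (5) of its two cells. If dear, it is assigned the uncut function, which is the arithmetic mean. However the nodes are declared, (A1)–(A3) hold, $f$ is a floor, and the initial technology is available.

In round $t$, cut from each node of height $t$ a set $G$ of length $\eta_t$, where $\eta_t$ attains the maximum (7) at $Y=K^{t-1}(R)$. Use Lemma 2 with all prices sent to that node in rounds $1,\dots,t$. Declare cheap the children whose intervals meet $G$, and the others dear. Nodes of height less than $t$ now reply according to their assigned functions, and the rest according to the uncut function. All replies remain correct whatever is declared later. In particular, after round $T$ the root may still be either cheap or dear.

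As $d\to\infty$, the optimal prices of cheap and dear nodes of height $t$ tend uniformly to $a_t$ and $b_t$, where $a_0=1$, $b_0=R$ and

$$\psi(a_t)=\eta_t\psi(a_{t-1})+(1-\eta_t)\psi(b_{t-1}),\qquad b_t=\eta_ta_{t-1}+(1-\eta_t)b_{t-1}.$$

By homogeneity, $b_t/a_t=K^t(R)$. The technology named by the center must be available when the root is dear. Its gap when the root is cheap is therefore at least $K^T(R)-o(1)$. This proves (b).

**Corollary 2:** Fix $\sigma$, $m$ and $\varepsilon\in(0,1/3]$, and let $R\to\infty$. Consider the least number of rounds in which a procedure can guarantee a gap of at most $1+\varepsilon$.

(a) If $\sigma\leq1$, this number is asymptotic to the worst case of activity iteration, with or without a floor.

(b) If $\sigma>1$, it lies within the following limits, up to additive constants.

| Information given | At least | At most |
|---|---|---|
| Technology and $R$ | $(\log R)/(2\alpha)$ | $(\log R)/\alpha$ |
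| Technology, $R$ and a floor | $(\log R)/(\alpha+\beta)$ | $(\log R)/\max(\alpha,\beta)$ |

*Proof:* Theorem 3(b) also applies to a center which has no floor. In (7), make the following choices.

- If $\sigma<1$, take $1-\eta=Y^{\sigma-1}$. Then $K(Y)\geq2^{-1/(1-\sigma)}Y^\sigma$, so $\log K^T(R)\geq\sigma^T\log R-O(1)$.
- If $\sigma=1$ and $Y\geq e$, take $1-\eta=1/\log Y$. Then $K(Y)\geq Y/(e\log Y)$, so each step lowers $\log Y$ by at most $1+\log\log R$.
- If $\sigma>1$, take $\eta=1/\sigma$. The numerator is at least $e^{-\alpha}Y$ and the denominator is at most $e^\beta$, so $K^T(R)\geq e^{-(\alpha+\beta)T}R$.

These bounds, with Corollary 1 and Theorems 2 and 3, give all the assertions.

As $\sigma\to\infty$, we have $\alpha\sim1/\sigma$ and $\beta\sim(\log\sigma)/\sigma$. The ratio of the two limits in the last row then tends to one, and the floor reduces the number of rounds by a factor of order $\log\sigma$. By Theorem 2, no ingenuity in choosing prices can make up for its absence.

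[^5]: This is the greatest ratio of the arithmetic mean to the power mean of order $1-\sigma$ for numbers in $[1,Y]$, a quantity studied by Specht [15]. The change of variables used in part (a) is the standard one which makes a system with a common constant elasticity linear; see, for example, [12]. Here the system stays nonlinear, and the change of variables interchanges concavity with the elasticity bound.

## 6. Some Extensions and Limitations

Prices need not be computed exactly. In Weitzman's "combined method", the departments choose a technology at a ceiling $q$ and then repeatedly replace $q$ by $c+qP$. These vectors are ceilings, and they decrease to the new price vector $\pi$. If the repricing continues until $q\leq(1+\delta)\pi$, Lemma 1(a) shows that the greatest ratio $Y=\max_i q_i/\pi_i^*$ is replaced by at most $(1+\delta)N(Y)$.

No bound like Theorem 1 holds for the prices generated by successive approximations. In example (4) they satisfy $\psi(x_t)=(1-\lambda)^t\psi(R)$, so they fall arbitrarily slowly as $\lambda\to0$.

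The lower bounds concern deterministic procedures, and their proofs use very large systems. They do not exclude faster methods when $n$ is small or when the center randomizes. For $\sigma>1$, the exact constants between the limits of Corollary 2(b) are not determined here.

## Appendix 1

### Cost Functions with Elasticity at Most $\sigma$

**Theorem:** (a) Condition (2) holds for every CES cost function with elasticity in $[0,\sigma]$, and it is preserved by composition.

(b) A twice continuously differentiable cost function $F$, with shares $s_j$, satisfies (2) if and only if, for all positive $q$ and all real vectors $v$,

$$-\frac1F\sum_{j,k}q_jq_kF_{jk}v_jv_k\ \leq\ \sigma\Big[\sum_js_jv_j^2-\Big(\sum_js_jv_j\Big)^2\Big]. \tag{8}$$

Here subscripts on $F$ denote derivatives. For two inputs with positive shares, (8) says that the elasticity of substitution $FF_{12}/(F_1F_2)$ is at most $\sigma$.

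*Proof:* For a CES function of elasticity $\sigma'$, the ratio $F(p)/F(q)$ is the power mean of order $1-\sigma'$ of the ratios $p_j/q_j$, with weights $s_j(q)$. Power means increase with their order, so (2) holds when $\sigma'\leq\sigma$. For a composite function, apply (2) to the outer function and then to each inner function. By the chain rule, the resulting weights are the shares of the composite. This proves (a).

For (b), define a path by $\psi(p_j(\theta)/q_j)=\theta\,\psi(p_j/q_j)$, $0\leq\theta\leq1$. Let $v_j=d\log p_j(\theta)/d\theta$, so that $v_j'=(\sigma-1)v_j^2$. Put $z(\theta)=F(p(\theta))/F(q)$ and $g=\psi(z)$. Differentiation gives

$$g'=z^{1-\sigma}\sum_js_jv_j,$$

$$g''=z^{1-\sigma}\Big\{\frac1F\sum_{j,k}p_jp_kF_{jk}v_jv_k+\sigma\Big[\sum_js_jv_j^2-\Big(\sum_js_jv_j\Big)^2\Big]\Big\},$$

with everything evaluated at $p(\theta)$.

Condition (2) for the pair $p(\theta),q$ says that $g(\theta)\geq g(0)+\theta g'(0)$. If (8) holds, $g$ is convex and (2) follows. Conversely, (2) implies $g''(0)\geq0$. This gives (8), since $v(0)$ may be any sufficiently small vector.

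For two inputs, homogeneity reduces (8) to $q_1q_2F_{12}/F\leq\sigma s_1s_2$, which is the last assertion.

## Appendix 2

### Proof of Lemma 3

We shall use the identity

$$\phi(a)-\phi(b)=a^{\sigma-1}\psi(a/b). \tag{9}$$

*An inequality for two steps of $N$.* Let $Y>1$, $Z=N(Y)$, $X=N(Z)$ and $\kappa=(Y/Z)^\sigma$. We claim that

$$\kappa\,\phi(Z)\Big(\frac1{\phi(X)}-\frac1{\phi(Y)}\Big)\geq4. \tag{10}$$

Put $u=\psi(Y)$ and $u'=\psi(Z)$, so that $0<u'<u$ and $\kappa=(1+u)^\sigma$. Define

$$J(u)=\frac{\psi(1+u)}{u}=\int_0^1(1+\theta u)^{-\sigma}d\theta .$$

By (1) and (9), $\phi(Z)/\phi(Y)=1-J(u)$ and $\phi(X)/\phi(Z)=1-J(u')$. The left side of (10) is therefore

$$\kappa J(u)+\kappa\,\frac{J(u')}{1-J(u')}. \tag{11}$$

The first term is at least $1$, since $J(u)\geq1/\kappa$. The same bound on $J(u)$ gives

$$u'=(1+u)^{\sigma-1}\,u\,(1-J(u))\leq\frac{u}{1+u}(\kappa-1)\leq\kappa-1 .$$

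We deduce that

$$(1+\theta u')^\sigma\leq1+\theta(\kappa-1),\qquad0\leq\theta\leq1 .$$

For $\sigma\leq1$ this follows from $u'\leq\kappa-1$. For $\sigma\geq1$ it follows from $u'\leq u$ and the convexity of $(1+\theta u)^\sigma$ in $\theta$.

Taking reciprocals and integrating, we obtain $J(u')\geq\ell/(e^\ell-1)$, where $\ell=\log\kappa>0$. The second term of (11) is thus at least $\ell e^\ell/(e^\ell-1-\ell)$. This exceeds $3$, because

$$\ell e^\ell-3(e^\ell-1-\ell)=\ell+\sum_{k\geq2}\frac{(k-3)\ell^k}{k!}\geq\ell\Big(1-\frac\ell2+\frac{\ell^3}{24}\Big)\geq\frac\ell3 .$$

The last bracket attains its minimum at $\ell=2$. This proves (10).

*Construction of the weights.* Write

$$b_s=\phi(Y_s),\qquad e_s=v_sY_s^{\sigma-1},\qquad S_t=\sum_{s=0}^tv_s,\qquad U_t=\sum_{s=t+1}^Tv_sb_s .$$

By (9), equation (6) is equivalent to

$$v_tA_t=b_{t+1}S_{t-1}+U_t,\qquad\text{where } A_t=Y_t^{\sigma-1}\big(Y_t/Y_{t+1}-1-\psi(Y_t)\big). \tag{12}$$

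With $Z=N(Y_t)$, definition (3) gives

$$A_t=Y_t^\sigma\,(1/Y_{t+1}-1/Z)=(Y_t/Z)^\sigma\phi(Z).$$

Hence (10) says that

$$A_t(b_t-b_{t+1})\geq4b_tb_{t+1},\qquad t=1,\dots,T. \tag{13}$$

In particular $A_t>b_{t+1}$.

Start with $S_T=1$ and $U_T=0$. For $t=T,\dots,1$ define

$$v_t=\frac{b_{t+1}S_t+U_t}{A_t+b_{t+1}},\qquad S_{t-1}=S_t-v_t,\qquad U_{t-1}=U_t+v_tb_t ,$$

and finally set $v_0=S_0$. These numbers satisfy (12). To see that they are positive, we show by downward induction that

$$S_t>0\quad\text{and}\quad0\leq U_t\leq b_{t+1}S_t .$$

This holds for $t=T$. Assume it for some $t\geq1$, and abbreviate $A=A_t$, $b=b_t$, $b'=b_{t+1}$. Then $0<v_t\leq2b'S_t/(A+b')$, so

$$S_{t-1}\geq\frac{A-b'}{A+b'}\,S_t>0,\qquad 0\leq U_{t-1}\leq\frac{b'(A+b'+2b)}{A+b'}\,S_t .$$

It is enough to have $b'(A+b'+2b)\leq b(A-b')$, that is,

$$A(b-b')\geq b'(b'+3b).$$

This follows from (13), since $b'<b$. All the $v_s$, and hence all the $e_s$, are positive, and Lemma 3 is proved.

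## References

1. Balkanski, E. and Singer, Y., "The Adaptive Complexity of Maximizing a Submodular Function," *Proceedings of STOC*, 2018.
2. Cen, S., Cheng, C., Chen, Y., Wei, Y. and Chi, Y., "Fast Global Convergence of Natural Policy Gradient Methods with Entropy Regularization," *Operations Research*, v. 70, 2022.
3. Cheung, Y. K., Cole, R. and Devanur, N., "Tatonnement Beyond Gross Substitutes? Gradient Descent to the Rescue," *Proceedings of STOC*, 2013.
4. Esparza, J., Kiefer, S. and Luttenberger, M., "Computing the Least Fixed Point of Positive Polynomial Systems," *SIAM Journal on Computing*, v. 39, 2010.
5. Etessami, K., Stewart, A. and Yannakakis, M., "Polynomial Time Algorithms for Multi-Type Branching Processes and Stochastic Context-Free Grammars," *Proceedings of STOC*, 2012.
6. Fearnley, J., "Exponential Lower Bounds for Policy Iteration," *Proceedings of ICALP*, 2010.
7. Goktas, D., Zhao, J. and Greenwald, A., "Tâtonnement in Homothetic Fisher Markets," arXiv:2306.04890, 2023.
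8. Hollanders, R., Delvenne, J.-C. and Jungers, R., "The Complexity of Policy Iteration Is Exponential for Discounted Markov Decision Processes," *IEEE Conference on Decision and Control*, 2012.
9. Howard, R. A., *Dynamic Programming and Markov Processes*, M.I.T. Press, 1960.
10. Li, Z., Hu, C., Wang, Y., Zhan, G., Li, J., Lyu, Y. and Li, S. E., "Bridging the Gap between Newton–Raphson Method and Regularized Policy Iteration," arXiv:2310.07211.
11. Malinvaud, E., "Decentralized Procedures for Planning," in *Activity Analysis in the Theory of Growth and Planning*, Macmillan, 1967.
12. Nakano, S. and Nishimura, K., "The Macroeconomic Cost of Network Impedance," arXiv:2611.39001, 2026.
13. Nemirovski, A. and Yudin, D., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
14. Puterman, M. L. and Brumelle, S. L., "On the Convergence of Policy Iteration in Stationary Dynamic Programming," *Mathematics of Operations Research*, v. 4, 1979.
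15. Specht, W., "Zur Theorie der elementaren Mittel," *Mathematische Zeitschrift*, v. 74, 1960.
16. Weitzman, M., "On Choosing an Optimal Technology," *Management Science*, v. 13, no. 5, January 1967.
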